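# The Exact Randomness Threshold for Online Multiple Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Random perturbation has been proposed as a cure for threshold depletion in Online Multiple Testing (OMT). We ask how much randomness a cure requires. For every law of the random seed, we compute the critical False Discovery Rate (FDR) level on exogenous streams with conditionally valid $p$-values. Below this level, every FDR-controlling procedure exceeds the Bayes *Weighted Regret* by $\Omega(T)$. Above it, our *Relay* algorithm has bounded excess regret, and a cold start of length $T_0$ costs only $O(\log T_0)$. No deterministic procedure has sublinear excess regret, and no perturbation of the proposed form does either. Yet one roll of a fair $N$-sided die suffices when $\alpha>q^*+(1-q^*)/N$, where $q^*$ is the limiting false discovery proportion of the Bayes rule. This constant is sharp, and the best die is loaded geometrically. If FDR control is required only for independent $p$-values with uniform nulls, no external randomness is needed.

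## 1 Introduction

An OMT procedure decides on each hypothesis as it arrives and must keep the FDR below $\alpha$ at every time [1, 2]. After a long run without discoveries, its thresholds may become so small that it never rejects again. This failure is called *alpha-death* [3]. Hao, Zhou, Kong and Wei [4] study it through the Weighted Regret $aV_T+bM_T$, where $V_T$ and $M_T$ count false positives and false negatives. They argue that stochastic exploration is necessary, and their DOMT procedure adds fresh uniform noise to each baseline threshold.

However, their results do not separate randomized from deterministic procedures. The linear lower bound in their Corollary 1 holds for both, because even the Bayes rule errs at a constant rate. They also observe that, for concave alternatives, replacing the noise by its mean loses no power. So is randomness needed at all, and if so, how much?

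To answer this, we subtract the Bayes risk and treat the law of the seed as a resource. Let $q^*$ be the limiting false discovery proportion (FDP) of the Bayes threshold, and let $q_0<q^*$ be its infimum over all thresholds. For a die with probabilities $w_1\le\dots\le w_N$, rolled once, the critical level is

$$
\max_{1\le j\le N}\Big\{\,q_0\sum_{i<j}w_i\;+\;w_j\;+\;q^*\sum_{i>j}w_i\Big\}.\tag{1}
$$

The formula shows what randomness is for. To escape alpha-death, a procedure must sometimes keep testing without a budget, which can drive its FDP to one. The faces of the die can take this risk in turn. In the $j$th term, face $j$ is at risk, the lighter faces have made room by diluting their FDP to $q_0$, and the heavier faces wait at $q^*$.

Our **contributions** are as follows. **(i) Barrier:** below the critical level, excess regret is linear, for an arbitrary seed law (Section 4). **(ii) Algorithm:** Relay controls the FDR at every finite time (Section 5). **(iii) Analysis:** Relay matches the barrier, which yields the optimal die and the critical levels for avoiding alpha-death and for a known horizon (Section 6). **(iv) Derandomization:** under independence, the null $p$-values can replace the die (Section 7).

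## 2 Related work

Xu and Ramdas [5, 6] and Xu, Fischer and Ramdas [7] use randomization to improve particular procedures under arbitrary dependence. It is noted in [5] that it is unclear when the best randomized procedure beats the best deterministic one. We prove such a separation online and locate it exactly. The closest lower bound is Theorem 2 of [4], which assumes a fixed summable envelope on the thresholds before the first discovery. Ours assume only FDR control. The regret bounds of Ao et al. [8] concern known posterior probabilities and a Bayesian constraint.

Several tools are borrowed. The weighted-loss benchmark is that of Sun and Cai [9], and $q_0$ is the critical positive FDR of Chi [10]. Our error certificate combines the time-uniform method of Katsevich and Ramdas [11], used algorithmically in SupLORD [12], with the null-count estimator of SAFFRON [13]. Relay's virtual runs resemble the virtual baseline of [4].

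Algorithms with a finite seed are called *barely random* [14]. Cosson and Massoulié [15] view the seed values as a cooperating team, as we do. Unequal seed probabilities also save outcomes in paging [16], and the necessity of randomness in adaptive data analysis is proved in [17]. Section 7 uses the sum extractor for bit-fixing sources [18] and Kelly-style proportional stakes. Taking randomness from the data is discussed in [5] and, for random-order inputs, in [19].

## 3 Problem setup

**The sequential decision protocol.** A *stream* is a process $(Y_t,p_t)_{t\ge1}$ in $\{0,1\}\times(0,1]$, where $Y_t=0$ marks a null. With $\mathcal G_t=\sigma(Y_r,p_r:r\le t)$, we require conditional super-uniformity:

$$
\Pr(p_t\le x\mid\mathcal G_{t-1},Y_t)\le x\quad\text{on }\{Y_t=0\},\qquad x\in[0,1].\tag{2}
$$

A procedure draws a *seed* $S$ from a law $\nu$ on a standard Borel space. As in [4], the stream is exogenous, so it is independent of $S$. At round $t$ the procedure rejects if $p_t\le\lambda_t$, where $\lambda_t=\lambda_t^S(p_1,\dots,p_{t-1})\in[0,1)$ is measurable.

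The procedure is *deterministic* if $\nu$ is a point mass. A *die* is a seed with finitely many values, called *faces*. A superscript $s$ denotes the run with $S=s$ on the same stream.

Let $R_T$ count rejections, and put $\mathrm{FDP}_T=V_T/(R_T\vee1)$ and $\mathrm{FDR}_T=\mathbb E\,\mathrm{FDP}_T$. A procedure is *valid* at level $\alpha\in(0,1)$ if $\mathrm{FDR}_T\le\alpha$ for every $T$ and every stream.

**Assumptions on the signal model.** Performance is measured in the bursty model $\mathbb P_{T_0}$ of [4]. Rounds are independent, and the first $T_0$ are null. Each later round is null with probability $\pi\in(0,1)$. Null $p$-values are uniform, and the others have distribution function $G$. We write $\mathbb P=\mathbb P_0$.

We assume that $G$ has a continuous, strictly decreasing density $g$ on $[0,1]$. Thus $G$ is Lipschitz, as in [4]. We also impose the usual identifiability condition $g(1)=0$. Define

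$$
F(x)=\pi x+(1-\pi)G(x),\qquad f=F',\qquad q(x)=\frac{\pi x}{F(x)},\qquad q_0=q(0+)=\frac{\pi}{f(0)}.
$$

**Evaluation metrics.** Fix $a,b>0$ and let $\phi(x)=b(1-\pi)G(x)-a\pi x$. Assume $\phi'(0)>0$, since otherwise rejecting nothing is optimal. Then $\phi$ has a unique maximizer $\lambda^*\in(0,1)$. Put $\Delta=\phi(\lambda^*)>0$ and $q^*=q(\lambda^*)>q_0$. Under $\mathbb P_{T_0}$,

$$
\mathbb E[aV_T+bM_T]=\big(b(1-\pi)-\Delta\big)(T-T_0)_++\mathcal E_T,
$$

where the *excess regret* is

$$
\mathcal E_T=a\sum_{t\le T\wedge T_0}\mathbb E\lambda_t+\sum_{T_0<t\le T}\mathbb E[\Delta-\phi(\lambda_t)]\ge0 .
$$

It is zero for the Bayes rule, which knows $T_0$ and has no FDR constraint.

## 4 The necessity of randomness

### 4.1 The critical level of a seed

Write $w(s)=\nu(\{s\})$. For $q\in[q_0,1)$, define

$$
\Psi_\nu(q)=q+\sup_{s:\,w(s)>0}\Big[(1-q)\,w(s)-(q-q_0)\,\nu\{s':w(s')<w(s)\}\Big]_+ ,
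$$

where an empty supremum is zero. This function is continuous in $q$. For a die, $\Psi_\nu(q^*)$ equals (1).

### 4.2 The randomness barrier

**Theorem 1 (Randomness barrier).** *Consider a procedure with seed law $\nu$ that is valid at level $\alpha$.*

*(a) If $\alpha<\Psi_\nu(q^*)$, then $\liminf_T\mathcal E_T/T>0$ under $\mathbb P$.*

*(b) If $\alpha<\Psi_\nu(q_0)$, then $\mathbb P(R_\infty<\infty)>0$.*

*Both conclusions hold even if validity is required only for streams with a fixed null set in which each null $p$-value is uniform and independent of the earlier $p$-values.*

**Remark 1 (Deterministic procedures).** A point mass has $\Psi_\nu\equiv1$. Hence every valid deterministic procedure suffers alpha-death with positive probability. This holds at every level $\alpha<1$, without a cold start, and even if the procedure knows $\pi$ and $G$.

### 4.3 The failure of threshold perturbation

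A rich seed must also be used in the right way. The next result covers the form of DOMT with any baseline and any data-driven amplitude.

**Proposition 1 (Decoupled noise cannot prevent alpha-death).** *Let $\lambda_t=\lambda_t^{\rm base}+\epsilon_tZ_t$, where the $Z_t$ are i.i.d. uniform on $[0,1]$, and $\lambda_t^{\rm base},\epsilon_t\ge0$ are functions of $p_1,\dots,p_{t-1}$ with sum below one. If the procedure is valid at some level $\alpha<1$, then $\mathbb P(R_\infty<\infty)>0$ and $\liminf_T\mathcal E_T/T>0$ under $\mathbb P$.*

The proofs are in Appendix B.

## 5 The Relay algorithm and safety guarantees

### 5.1 The Relay mechanism

Relay simulates one run for each face of a die and reports the run of the face that was rolled. Its parameters are $0<\beta_0\le\beta_1<1$, $u,\tau,h\in(0,1)$ and $K>0$. Put $c=2/(1-\tau)$. Face $i$ keeps its rejection count $R^i_t$ and the certificate

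$$
U_t^i=K+(1+h)\sum_{r\le t}\lambda_r^i\,\frac{\mathbf 1\{p_r>\tau\}}{1-\tau}.\tag{3}
$$

Call face $i$ *$\beta$-clear* if $U^i+c\le\beta R^i$. A *gate* is any rule that admits or skips round $t$ on the basis of $p_1,\dots,p_{t-1}$.

> **Algorithm 1 (Relay).** Roll $S\in\{1,\dots,N\}$ and set $j=1$. In a skipped round, every face uses threshold $0$. In an admitted round:
>
> 1. **Restart.** If $j=N+1$ and some face is not $\beta_1$-clear, set $j=1$.
> 2. **Hand over.** While $j\le N$ and face $j$ is $\beta_0$-clear, increase $j$ by one.
> 3. **Test.** If $j\le N$, face $j$ uses threshold $u$ and the others use $0$ (a *solo* round). If $j=N+1$, all faces use $\lambda^*$ (a *joint* round).
> 4. **Update.** Observe $p_t$, update every pair $(R^i,U^i)$, and report the decision of face $S$.

One sweep of $j$ from $1$ to $N+1$ is called a *pass*.

### 5.2 Finite-sample FDR control of Relay

**Theorem 2 (Safety).** *For any face probabilities $w_1,\dots,w_N$, any gate, any stream and any $T$,*

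$$
\mathrm{FDR}_T\le\max_{j\le N}\Big\{\beta_0\sum_{i<j}w_i+w_j+\beta_1\sum_{i>j}w_i\Big\}+e^{-h(1-\tau)K/5}.\tag{4}
$$

**Remark 2 (Misspecification).** The signal model is used only to tune the parameters and the gate. Bound (4) holds whether or not that model is correct, including on all-null streams. The proof is in Appendix C.

## 6 The optimality of the Relay algorithm

**Theorem 3 (Relay matches the barrier).** *Let $\nu$ be any seed law.*

*(a) If $\alpha>\Psi_\nu(q^*)$, there are a valid procedure with seed law $\nu$ and a constant $C$ such that*

$$
\mathcal E_T\le C\log(2+T_0)\quad\text{under }\mathbb P_{T_0},\text{ for all }T\text{ and }T_0 .
$$

*The procedure knows neither $T$ nor $T_0$.*

*(b) If $\alpha>\Psi_\nu(q_0)$, there is a valid procedure with seed law $\nu$ for which $R_T/T$ has a positive limit almost surely under every $\mathbb P_{T_0}$.*

By Theorems 1 and 3, the critical level is $\Psi_\nu(q^*)$ for sublinear excess regret and $\Psi_\nu(q_0)$ for avoiding alpha-death.

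**Corollary 1 (Fair and loaded dice).** *Let $\varrho=(1-q_0)/(1-q^*)>1$.*

*(a) A fair $N$-sided die has $\Psi_\nu(q^*)=q^*+(1-q^*)/N$.*

*(b) Among $N$-sided dice, the least value of $\Psi_\nu(q^*)$ is*

$$
q^*+\frac{q^*-q_0}{\varrho^N-1},
$$

*and it is attained by $w_j\propto\varrho^{\,j}$.*

*(c) Every nonatomic seed has $\Psi_\nu(q^*)=q^*$. So does the geometric seed $w(k)=(\varrho-1)\varrho^{-k}$, $k\ge1$, which has finite entropy.*

*(d) For every seed, $\Psi_\nu(q_0)=q_0+(1-q_0)\max_sw(s)$. The critical level for alpha-death therefore depends only on the min-entropy.*

**Remark 3 (The value of loading the die).** As $\alpha\downarrow q^*$, a fair die needs order $1/(\alpha-q^*)$ faces, while the best die needs only order $\log(1/(\alpha-q^*))$. For example, take $(\alpha,q_0,q^*)=(0.05,0.02,0.047)$. The smallest die that prevents alpha-death has 33 faces. Sublinear excess regret takes 318 fair faces or 83 loaded ones.

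A known horizon lets a procedure tolerate a failure probability of order $1/T$. One pass then suffices, and the heavy faces should go first.

**Theorem 4 (Known horizon).** *Fix a die with $0<w_1\le\dots\le w_N$, and put*

$$
\Phi_j=w_j+q_0\sum_{i>j}w_i,\qquad \alpha^\dagger=\max\{q^*,\Phi_1,\dots,\Phi_N\}.
$$

*Let $\mathcal E_T^*$ be the infimum of $\mathcal E_T$ under $\mathbb P$ over valid procedures using this die. Then $\mathcal E_T^*=O(\log T)$ if $\alpha>\alpha^\dagger$, and $\mathcal E_T^*=\Omega(T)$ if $\alpha<\alpha^\dagger$. Moreover, if $\alpha<\Phi_j$, every such procedure satisfies*

$$
\mathbb P(R_\infty=0)\ge w_j\,(1-\alpha/\Phi_j)^{1/q_0}.\tag{5}
$$

In particular, a valid deterministic procedure makes no discovery at all with probability at least $(1-\alpha)^{1/q_0}$. Unlike Theorem 1, the proof of (5) uses labels that depend on past $p$-values. The proofs for this section are in Appendix D.

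## 7 Derandomization on independent streams

The lower bounds use non-null $p$-values that depend on the past. The next theorem shows that this cannot be avoided. Call a stream *independent* if its labels are fixed, its $p$-values are independent, and its null $p$-values are exactly uniform.

**Theorem 5 (The nulls can replace the die).** *If $\alpha>q^*$, there is a deterministic procedure with $\sup_T\mathrm{FDR}_T\le\alpha$ on every independent stream and $\mathcal E_T=o(T)$ under $\mathbb P$. If $\alpha<q^*$, no procedure has both properties.*

**Remark 4 (Why one extracted roll is not enough).** Any initial segment of the stream may consist of nonrandom non-nulls, which would fix a roll extracted from it. The procedure in Appendix E therefore extracts a new coin at every round. Its coins are perfect after the first null, although it never learns when that null occurred.

## 8 Conclusion

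Under conditional validity, randomness is necessary for sublinear excess Weighted Regret, and $\Psi_\nu(q^*)$ determines which seeds suffice. Under independence with uniform nulls, it is unnecessary.

We have not settled the cases where $\alpha$ equals a critical level. Relay requires that the stream does not react to the reported decisions. Its FDR guarantee averages over the roll, which Remark 1 shows to be unavoidable. The constants are not tuned for practice, and Theorem 5 uses $p$-values of unlimited precision.

## Organization of the Appendix

Appendix A contains three lemmas. Appendices B, C, D and E prove the results of Sections 4, 5, 6 and 7, respectively.

## A Auxiliary Lemmas

**Lemma 1 (Time-uniform comparison).** *Let $A_t,B_t\in[0,c_0]$ be adapted, with $\mathbb E[A_t\mid\mathcal G_{t-1}]\le\mathbb E[B_t\mid\mathcal G_{t-1}]$. For $h\in(0,1]$ and $K>0$,*

$$
\Pr\Big(\exists T:\ \sum_{t\le T}A_t>K+(1+h)\sum_{t\le T}B_t\Big)\le e^{-hK/(5c_0)}.
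$$

*Proof.* Rescale so that $c_0=1$. Put $\theta=h/5$ and $D_t=A_t-(1+h)B_t$. Then $|\theta D_t|\le1$ and $D_t^2\le A_t+4B_t$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$
\mathbb E[e^{\theta D_t}\mid\mathcal G_{t-1}]\le1+(5\theta^2-\theta h)\,\mathbb E[B_t\mid\mathcal G_{t-1}]=1 .
$$

Apply Ville's inequality to the supermartingale $\exp(\theta\sum_{t\le T}D_t)$. ∎

For predictable thresholds $\lambda_t$, take $A_t=\mathbf 1\{Y_t=0,p_t\le\lambda_t\}$ and $B_t=\lambda_t\mathbf 1\{p_t>\tau\}/(1-\tau)$. By (2),

$$
\mathbb E[A_t\mid\mathcal G_{t-1}]\le\lambda_t\Pr(Y_t=0\mid\mathcal G_{t-1})\le\mathbb E[B_t\mid\mathcal G_{t-1}].
$$

Hence the certificate (3) built from these thresholds satisfies

$$
\Pr(\exists T:V_T>U_T)\le e^{-h(1-\tau)K/5}.\tag{6}
$$

**Lemma 2 (Small regret determines the FDP).** *Suppose that $\mathcal E_T/T\to0$ under $\mathbb P$ along a sequence of horizons tending to infinity. The procedure may vary with $T$. Along this sequence, $R_T/T\to F(\lambda^*)$ and $\mathrm{FDP}_T\to q^*$ in probability.*

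*Proof.* The function $\phi$ is continuous and has a unique maximizer. So for each $\varepsilon>0$ there is $C_\varepsilon$ with $|x-\lambda^*|\le\varepsilon+C_\varepsilon(\Delta-\phi(x))$ on $[0,1]$. It follows that $T^{-1}\sum_{t\le T}\mathbb E|\lambda_t-\lambda^*|\to0$.

The martingales $R_T-\sum_{t\le T}F(\lambda_t)$ and $V_T-\pi\sum_{t\le T}\lambda_t$ have second moments at most $T$. As $F$ is Lipschitz, $R_T/T\to F(\lambda^*)$ and $V_T/T\to\pi\lambda^*$ in probability. ∎

**Lemma 3 (Masked streams).** *Let $\ell_t=\ell_t(p_1,\dots,p_{t-1})\in[0,1)$, and call round $t$ a hit if $p_t\le\ell_t$. For each $n\ge0$ there is a stream law $\mathbb Q_n$, agreeing with $\mathbb P$ on the first $n$ rounds, with the following properties.*

*(a) The labels are i.i.d. Given all labels, each null $p$-value is uniform and independent of the earlier $p$-values.*

*(b) Every hit after round $n$ is null.*

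*(c) $\mathbb Q_n(p_t\le x\mid\mathcal G_{t-1})\le F(x)$ and $\mathbb Q_n(p_t\le x,Y_t=0\mid\mathcal G_{t-1})=\pi x$.*

*(d) If there are infinitely many hits $\mathbb P$-almost surely, the same holds $\mathbb Q_n$-almost surely.*

*Proof.* **Step 1: Construction.** Draw the labels, the null $p$-values and the first $n$ rounds as under $\mathbb P$. For $t>n$, give a non-null $p_t$ the conditional density

$$
\frac{\kappa_tf(x)-\pi}{1-\pi}\,\mathbf 1\{x>\ell_t\},\qquad \kappa_t=\frac{1-\pi\ell_t}{1-F(\ell_t)}\ge1 .
$$

This is nonnegative because $f\ge\pi$, and it integrates to one. Properties (a) and (b) follow.

Given the past, $p_t$ has density $\pi$ on $(0,\ell_t]$ and $\kappa_tf$ on $(\ell_t,1]$. Its distribution function is $\pi x$ on the first interval and $1-\kappa_t(1-F(x))$ on the second. This proves (c).

**Step 2: Hits persist.** Fix $k\ge n$ and a history $z=(p_1,\dots,p_k)$. Let $\mu_z$ be the law of the continuation in which each $p_t$ is drawn from $F$ conditioned on $(\ell_t,1]$. Multiplying the conditional densities up to a finite horizon and passing to the limit gives

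$$
\mathbb P(\text{no hit after }k\mid z)=\mathbb E_{\mu_z}\prod_{t>k}(1-F(\ell_t)),\qquad
\mathbb Q_n(\text{no hit after }k\mid z)=\mathbb E_{\mu_z}\prod_{t>k}(1-\pi\ell_t).
$$

Since $f>0$, the hypothesis of (d) makes the first expression zero for Lebesgue-almost every $z$. Its factors are positive, so $\sum_tF(\ell_t)=\infty$ holds $\mu_z$-almost surely. Because $F(x)\le f(0)x$, we also have $\sum_t\ell_t=\infty$, and the second expression is zero. The history $z$ has a density under $\mathbb Q_n$, so (d) follows. ∎

## B Deferred Proofs for Section 4

### B.1 Proof of Theorem 1

By Lemma 3(a), $\mathbb Q_n$ is a mixture of streams from the restricted class in the theorem, and so is $\mathbb P$. The procedure therefore has FDR at most $\alpha$ under these laws. We prove the following claim.

*Claim.* Let $q\in[q_0,1)$. Suppose that $R_\infty=\infty$ holds $\mathbb P$-almost surely. Suppose also that, along some sequence $n\to\infty$, we have $\mathbb P(\mathrm{FDP}_n<q-\varepsilon)\to0$ for every $\varepsilon>0$. Then $\alpha\ge\Psi_\nu(q)$.

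**Step 1: A floor for every seed.** Fix a seed value $s$ and $\varepsilon\in(0,1)$, and work under $\mathbb P$ or any $\mathbb Q_n$. By Lemma 3(c) and $q_0F(x)\le\pi x$, Lemma 1 applies to

$$
A_t=q_0\mathbf 1\{p_t\le\lambda^s_t\},\qquad B_t=\mathbf 1\{p_t\le\lambda^s_t,\ Y_t=0\}.
$$

Take $h=\varepsilon$ and $K=5\varepsilon^{-1}\log(1/\varepsilon)$. With probability at least $1-\varepsilon$, we have $q_0R_T^s\le K+(1+\varepsilon)V_T^s$ for all $T$. On that event,

$$
\mathrm{FDP}_T^s\ge q_0-2\varepsilon\quad\text{whenever }R_T^s\ge K/\varepsilon.\tag{7}
$$

**Step 2: Masking the heavy seeds.** The hypotheses of the claim give $\alpha\ge q$, which settles the nonatomic case. Now fix an atom of mass $w$, and let $\mathcal A=\{s:w(s)\ge w\}$. This set is finite, so $\ell_t=\max_{s\in\mathcal A}\lambda_t^s<1$. Build $\mathbb Q_n$ from these thresholds and put $L^s=\liminf_T\mathrm{FDP}_T^s$. By Fatou's lemma,

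$$
\alpha\ge\int\mathbb E_{\mathbb Q_n}L^s\,\nu(ds).\tag{8}
$$

Each $s\in\mathcal A$ has positive mass, so it rejects infinitely often under $\mathbb P$. By Lemma 3(d), $\mathbb Q_n$-almost surely some $s\in\mathcal A$ rejects infinitely often. By Lemma 3(b), every rejection after round $n$ by a seed in $\mathcal A$ is false. Therefore $L^s\ge\mathrm{FDP}_n^s$ for all $s\in\mathcal A$, and $L^s=1$ for at least one of them.

The first $n$ rounds have law $\mathbb P$. With probability tending to one along the given sequence, $\mathrm{FDP}^s_n\ge q-\varepsilon$ for all $s\in\mathcal A$. On that event,

$$
\sum_{s\in\mathcal A}w(s)L^s\ge(q-\varepsilon)\,\nu(\mathcal A)+(1-q)\,w .
$$

**Step 3: The light seeds.** By (7),

$$
\int_{\mathcal A^c}\mathbb E_{\mathbb Q_n}L^s\,\nu(ds)\ge q_0\,\nu(\mathcal A^c)-3\varepsilon-\mathbb P(R_n<K/\varepsilon).
$$

Insert both bounds in (8). Letting $n\to\infty$ along the sequence and then $\varepsilon\to0$ gives

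$$
\alpha\ge q+(1-q)w-(q-q_0)\,\nu(\mathcal A^c).
$$

Taking the supremum over atoms proves the claim.

**Step 4: Conclusion.** If $\liminf_T\mathcal E_T/T=0$, Lemma 2 verifies both hypotheses of the claim with $q=q^*$. This proves (a). If $R_\infty=\infty$ almost surely, (7) under $\mathbb P$ verifies the second hypothesis with $q=q_0$. This proves (b). ∎

### B.2 Proof of Proposition 1

Suppose that $R_\infty=\infty$ holds $\mathbb P$-almost surely, and take $\ell_t=\lambda_t^{\rm base}+\epsilon_t$. Every rejection is a hit, so Lemma 3(d) gives infinitely many hits under $\mathbb Q_0$. By the conditional Borel–Cantelli lemma, $\sum_t\ell_t=\infty$ almost surely under $\mathbb Q_0$.

Given the past stream and the past noise, round $t$ is rejected with probability $\pi(\lambda_t^{\rm base}+\epsilon_t/2)\ge\pi\ell_t/2$. The same lemma shows that a rejection occurs almost surely. All rejections are false, so $\mathrm{FDR}_T\to1$, contradicting validity. Thus $\mathbb P(R_\infty<\infty)>0$, and Lemma 2 gives the regret statement. ∎

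## C Deferred Proofs for Section 5

*Proof of Theorem 2.* **Step 1: An invariant.** Just before a joint round, every face is $\beta_1$-clear. Indeed, either the restart check has just been passed, or a pass has just ended and left every face $\beta_0$-clear. One round increases $U^i$ by at most $c$. So after a joint round, $U^i\le\beta_1R^i$ for all $i$.

Now consider the state after a solo round of face $j$. A face $i<j$ has not tested since it was found $\beta_0$-clear, so $U^i\le\beta_0R^i$. A face $i>j$ has not tested since the last joint round, or has never tested. So it has $U^i\le\beta_1R^i$ or $R^i=0$. Skipped rounds change nothing.

**Step 2: Averaging over faces.** Let $\Gamma$ be the maximum in (4). Its first term shows that $\Gamma\ge\beta_1$. Bound the FDP of the solo face by one. Step 1 then gives, on every path,

$$
\sum_iw_i\,\mathrm{FDP}_T^i\le\Gamma+\sum_iw_i\,\mathbf 1\{V_T^i>U_T^i\}.
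$$

The roll is independent of the stream, so the left side has expectation $\mathrm{FDR}_T$. Apply (6) to each face. ∎

## D Deferred Proofs for Section 6

### D.1 Proof of Theorem 3

Constants in this proof do not depend on $T$ or $T_0$.

**Step 1: Reduction to a die.** Fix $\varepsilon>0$ with $q^*+\varepsilon<\alpha$. There are finitely many atoms of mass at least $\varepsilon$. Partition the rest of the seed space into finitely many cells of mass below $\varepsilon$. List these cells first, followed by the large atoms in nondecreasing order of mass. This list defines the faces.

At $(\beta_0,\beta_1)=(q_0,q^*)$, the $j$th term of the maximum in (4) is

$$
q^*+(1-q^*)w_j-(q^*-q_0)\sum_{i<j}w_i.
$$

This is at most $q^*+\varepsilon$ for a small cell and at most $\Psi_\nu(q^*)$ for a large atom. So we can choose $q_0<\beta_0<q^*<\beta_1<1$ with the maximum still below $\alpha$.

**Step 2: The remaining parameters.** Define

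$$
\psi_{\beta,x}(p)=\beta\,\mathbf 1\{p\le x\}-(1+h)\,x\,\frac{\mathbf 1\{p>\tau\}}{1-\tau}\in[-c,c].
$$

Choose $u\le\lambda^*$ with $q(u)<\beta_0$. Since $(1-F(\tau))/(1-\tau)\to\pi$ as $\tau\uparrow1$, we can choose $\tau$ and $h$ such that

$$
\mathbb E_F\psi_{\beta_0,u}>0,\qquad \mathbb E_F\psi_{\beta_1,\lambda^*}>0.\tag{9}
$$

Finally, take $K$ large enough that Theorem 2 gives validity.

**Step 3: The gate.** Let $\gamma=(F(1/2)-1/2)/2>0$ and $n_t=\lceil\gamma^{-2}\log(t+1)\rceil$. Admit round $t$ if $t>n_t$ and more than $(1/2+\gamma)n_t$ of the preceding $n_t$ $p$-values are at most $1/2$.

By Hoeffding's inequality, a round $t\le T_0$ is admitted with probability at most $(t+1)^{-2}$. The number $D$ of such admitted rounds thus has $\mathbb ED\le1$. Likewise, a round $t>T_0+n_t$ is skipped with probability at most $(t+1)^{-2}$. Only $O(\log(2+T_0))$ rounds satisfy $T_0<t\le T_0+n_t$. So the expected number of skipped rounds after $T_0$ is $O(\log(2+T_0))$.

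**Step 4: When restarts occur.** At any moment, let $\widetilde W^i$ be the sum of $\psi_{\beta_0,u}(p_t)$ over the past solo rounds of face $i$. Let $\widetilde J_\beta$ be the sum of $\psi_{\beta,\lambda^*}(p_t)$ over the past joint rounds. Then

$$
\beta_0R^i-U^i=\widetilde W^i+\widetilde J_{\beta_0}-K,\qquad
\beta_1R^i-U^i\ge\widetilde W^i+\widetilde J_{\beta_1}-K.\tag{10}
$$

At the end of the first pass, $\widetilde W^i\ge K+c$ for every $i$. A later completed turn of face $i$ is either empty or takes it from not $\beta_0$-clear to $\beta_0$-clear with $\widetilde J_{\beta_0}$ fixed. In both cases $\widetilde W^i$ ends the turn at least as large as it began. Hence $\widetilde W^i\ge K+c$ at every restart check. By (10), a restart requires $\widetilde J_{\beta_1}<0$.

**Step 5: Counting solo rounds.** The type of each round is predictable. We may therefore generate the $p$-values after $T_0$ from independent i.i.d. lists: one for each face's solo rounds, one for joint rounds and one for skipped rounds. These lists are independent of $D$.

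Let $W_k^i$ and $J_k$ be the partial sums of $\psi_{\beta_0,u}$ and $\psi_{\beta_1,\lambda^*}$ along the corresponding lists. By (9), they are random walks with positive drift and bounded steps. Put

$$
L=\sup\{k\ge0:J_k\le cD\}.
$$

Hoeffding's inequality and a union bound give $\mathbb E[L\mid D]=O(1+D)$.

By Step 4, no restart occurs once more than $L$ joint rounds have been played after $T_0$. So every solo round is preceded by at most $D+L$ joint rounds, and at that moment $\widetilde J_{\beta_0}\ge-c(D+L)$.

Suppose face $i$ plays its $(k+1)$st solo round after $T_0$. It is not $\beta_0$-clear at that moment, and $W_k^i\le\widetilde W^i+cD$. By (10),

$$
W_k^i<K+c\,(1+2D+L).
$$

Its number of solo rounds after $T_0$ is thus at most the first passage time of $W^i$ to this level. The level is independent of $W^i$ and has bounded mean. By Wald's identity, the passage time has bounded mean as well.

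**Step 6: Conclusion.** An admitted round $t\le T_0$ contributes at most $a$ to the excess regret. A skipped or solo round after $T_0$ contributes at most $\Delta$, because $\phi\ge0$ on $[0,\lambda^*]$. Other rounds contribute nothing. Steps 3 and 5 prove (a). They also show that almost surely $\lambda_t=\lambda^*$ for all large $t$.

For (b), continuity gives $x\in(0,1)$ with $\Psi_\nu(q(x))<\alpha$. This $x$ is the Bayes threshold for the weights $a/b=(1-\pi)g(x)/\pi$. The procedure built for these weights is valid and has $R_T/T\to F(x)>0$ almost surely. ∎

### D.2 Proof of Corollary 1

Parts (a) and (d) follow by substitution. For (c), note that $(1-q^*)(\varrho-1)=q^*-q_0$. The geometric seed puts mass $\varrho^{-k}$ on the atoms lighter than $k$, so every term in the supremum vanishes.

For (b), sort the weights increasingly. Put $m_j=\sum_{i\le j}w_i$ and $d=\Psi_\nu(q^*)-q^*$. Formula (1) gives $(1-q^*)w_j\le d+(q^*-q_0)m_{j-1}$, which is equivalent to

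$$
m_j\le\varrho\,m_{j-1}+\frac{d}{1-q^*}.
$$

Iterating yields $1=m_N\le d(\varrho^N-1)/(q^*-q_0)$. When $w_j\propto\varrho^{\,j}$, all terms in (1) are equal, so every inequality is an equality. ∎

### D.3 Proof of Theorem 4

**Step 1: Upper bound.** Run Relay with every round admitted and the faces visited from heaviest to lightest. End a turn only when $U^i+c+H\le\beta_0R^i$, for a reserve $H>0$. Replace a restart by stopping forever.

Faces still awaiting their turn have made no rejection. The proof of Theorem 2 therefore bounds the FDR by

$$
\max\Big\{\beta_1,\ \max_j\Big(w_j+\beta_0\sum_{i>j}w_i\Big)\Big\}+e^{-h(1-\tau)K/5}.
$$

If $\alpha>\alpha^\dagger$, we can choose the parameters, independently of $H$, so that this bound is at most $\alpha$ and (9) holds.

By Wald's identity, the single pass lasts $O(1+H)$ rounds in expectation. By (10), stopping requires $J_k<-H$ for some $k$, and hence $J_k<0$ for some $k>H/c$. Hoeffding's inequality bounds this probability by $O(e^{-c'H})$ for some $c'>0$. Taking $H=(\log T)/c'$ gives $\mathcal E_T=O(\log T)$.

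**Step 2: A stream that masks the last face.** If $\alpha<q^*$, Lemma 2 gives $\mathcal E_T^*=\Omega(T)$. Suppose instead that $\alpha<\Phi_j$. Let $\sigma$ be the first time by which every face $i\ge j$ has rejected. For $t\le\sigma$, set

$$
\ell_t=\min\{\lambda_t^i:\ i\ge j,\ R_{t-1}^i=0\}.
$$

Then $\sigma$ is the first round with $p_t\le\ell_t$.

Define a stream law $\mathbb Q$ as follows. For $t\le\sigma$, draw $(Y_t,p_t)$ from its law under $\mathbb P$, conditioned on the complement of $\{Y_t=1,\ p_t\le\ell_t\}$. For $t>\sigma$, set $Y_t=p_t=1$, so that no further rejection occurs. Null $p$-values remain uniform, so (2) holds.

Given all $p$-values, round $\sigma$ is null, and each earlier round is null with probability $\pi/f(p_t)\ge q_0$. On $\{\sigma\le T\}$, some face $i\ge j$ has rejected only at $\sigma$ and has FDP one. Every other face $i\ge j$ has conditional expected FDP at least $q_0$. Therefore

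$$
\alpha\ge\Big(q_0\sum_{i\ge j}w_i+(1-q_0)w_j\Big)\,\mathbb Q(\sigma\le T)=\Phi_j\,\mathbb Q(\sigma\le T).
$$

**Step 3: Transfer to $\mathbb P$.** Put $o_t=F(\ell_t)/(1-F(\ell_t))$. Under $\mathbb Q$, the conditional probability that $p_t>\ell_t$ is

$$
\frac{1-F(\ell_t)}{1-F(\ell_t)+\pi\ell_t}\le\frac1{1+q_0o_t}\le(1+o_t)^{-q_0}=(1-F(\ell_t))^{q_0}.
$$

Given $p_t>\ell_t$, the law of $p_t$ is the same under $\mathbb P$ and $\mathbb Q$. The product representation in the proof of Lemma 3 and Jensen's inequality give $\mathbb Q(\sigma>T)\le\mathbb P(\sigma>T)^{q_0}$. Hence

$$
\mathbb P(\sigma>T)\ge(1-\alpha/\Phi_j)^{1/q_0}.
$$

On $\{\sigma>T\}$, a face of mass at least $w_j$ has not rejected. So $\mathbb P(R_T=0)\ge w_j\,\mathbb P(\sigma>T)$, and letting $T\to\infty$ proves (5).

Finally, $\phi\le bF$ and $\sum_t\mathbb E[\mathbf 1\{R_{t-1}=0\}F(\lambda_t)]\le1$. Thus

$$
\mathcal E_T\ge\sum_{t\le T}\mathbb E\big[\mathbf 1\{R_{t-1}=0\}(\Delta-\phi(\lambda_t))\big]\ge\Delta T\,\mathbb P(R_\infty=0)-b .
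$$

By (5), this is $\Omega(T)$ uniformly over valid procedures. ∎

## E Deferred Proofs for Section 7

*Proof of Theorem 5.* The negative statement follows from Lemma 2, since $\mathbb P$ is a mixture of independent streams. Now let $\alpha>q^*$.

**Step 1: Parameters.** Fix $\beta\in(q^*,\alpha)$. As in (9), choose $\tau>1/2$ and $h<\alpha-\beta$ with $\mathbb E_F\psi_{\beta,\lambda^*}>0$. Then choose $0<u\le\min\{\lambda^*,1-\tau\}$, $\varepsilon>0$ and $K\ge4$ such that

$$
\beta+h+u+3\varepsilon+7/\sqrt K+e^{-h(1-\tau)K/5}\le\alpha.\tag{11}
$$

Put

$$
I_t=\mathbf 1\{p_t\le u\},\qquad d_t=u\,\frac{\mathbf 1\{p_t>\tau\}}{1-\tau},\qquad X_t=\beta I_t-d_t\in[-1,1].
$$

Concavity of $F$ gives $\mathbb E_FX_t>0$. So there is $\theta\in(0,1/2]$ with $\mathbb E_F\log(1+\theta X_t)>0$. Define the stakes $\eta_t$ by

$$
x_1=1,\qquad x_{t+1}=\min\Big\{\frac1{t+1},\ x_t(1+\theta X_t)\Big\},\qquad \eta_t=\varepsilon\theta x_t .
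$$

Then $0<\eta_t\le\varepsilon/(2t)$ and $\eta_tX_t\ge\varepsilon(x_{t+1}-x_t)$. Telescoping gives

$$
\sum_{k<t\le T}\eta_tX_t\ge-\varepsilon\quad\text{for all }0\le k\le T.\tag{12}
$$

**Step 2: The procedure.** Split $(0,1]$ into the bins $(0,u]$, $(u,\tau]$ and $(\tau,1]$. Let $\zeta_t\in(0,1]$ be the relative position of $p_t$ in its bin. By splitting binary digits, fix measurable maps $\omega_1,\omega_2,\dots$ that turn one uniform variable into an i.i.d. uniform sequence. Set

$$
Z_t=\sum_{r<t}\omega_t(\zeta_r)\bmod1 .
$$

Round $t$ is a *probe* if $Z_t<\eta_t$, and then its threshold is $u$. Any other round is *open* if

$$
U_{t-1}+c\le\beta R^{\rm o}_{t-1}+hR^{\rm p}_{t-1},
$$

and then its threshold is $\lambda^*$. All remaining rounds have threshold $0$. The superscripts p and o denote counts over probes and open rounds, and $U$ is the certificate (3) summed over open rounds only. This procedure is deterministic.

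**Step 3: Reduction to the probes.** Fix an independent stream and a horizon $T$. By (6), $V_T^{\rm o}\le U_T$ except with probability $e^{-h(1-\tau)K/5}$.

Suppose an open round has occurred. The condition at the first such round gives $R_T^{\rm p}\ge K$, and the condition at the last gives $U_T\le\beta R_T^{\rm o}+hR_T^{\rm p}$. If no open round has occurred, all rejections are probes. In both cases, on $\{V_T^{\rm o}\le U_T\}$,

$$
\mathrm{FDP}_T\le h+\max\Big\{\frac{V_T^{\rm p}}{R_T^{\rm p}\vee1},\ \beta\,\mathbf 1\{R_T^{\rm p}\ge K\}\Big\}.\tag{13}
$$

**Step 4: The extracted coins.** Let $t_0$ be the first null. We may assume $t_0\le T$, since otherwise the FDP is zero. Let $\mathcal B$ be generated by the bin of $p_{t_0}$ and all other $p$-values.

The variable $\zeta_{t_0}$ is uniform and independent of $\mathcal B$. Given $\mathcal B$, the coins $(Z_t)_{t>t_0}$ are therefore i.i.d. uniform. Every $\eta_t$ and $I_t$ is $\mathcal B$-measurable, and so is $r_0=R^{\rm p}_{t_0}$.

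Let $R'$ and $V'$ count the probe rejections and the false probe rejections in $(t_0,T]$. Given $\mathcal B$, they are sums of independent Bernoulli variables, with means

$$
\mu=\sum_{t_0<t\le T}\eta_tI_t,\qquad v=\sum_{t_0<t\le T,\ Y_t=0}\eta_tI_t .
$$

By (12),

$$
v-\beta\mu\le\varepsilon+\sum_{t_0<t\le T,\ Y_t=0}\eta_t(I_t-d_t).
$$

The last sum is a martingale with second moment at most $\sum_t\varepsilon^2/(4t^2)\le\varepsilon^2$. Hence $\xi=(v-\beta\mu)_+$ satisfies $\mathbb E\xi\le2\varepsilon$.

**Step 5: The FDR bound.** Outside the event $\{p_{t_0}\le u\}$, which has probability $u$, the maximum in (13) equals

$$
\Lambda=\max\Big\{\frac{V'}{(r_0+R')\vee1},\ \beta\,\mathbf 1\{r_0+R'\ge K\}\Big\}.
$$

Condition on $\mathcal B$ and put $m=r_0+\mu$.

*Case $m\le K/2$.* Chebyshev's inequality gives $\Pr(r_0+R'\ge K)\le2/K$. Let $R'_{-t}$ be the count $R'$ with round $t$ omitted. Its mean is at least $\mu-\varepsilon$, so

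$$
\mathbb E\frac1{1+R'_{-t}}=\int_0^1\mathbb E\,z^{R'_{-t}}\,dz\le\int_0^1e^{-(1-z)(\mu-\varepsilon)_+}\,dz\le\frac1{1\vee(\mu-\varepsilon)}.
$$

Multiplying by $\eta_tI_t$ and summing over the nulls in $(t_0,T]$ gives

$$
\mathbb E\frac{V'}{R'\vee1}\le\frac{\beta\mu+\xi}{1\vee(\mu-\varepsilon)}\le\beta+\varepsilon+\xi .
$$

*Case $m>K/2$.* Chebyshev's inequality gives $\Pr(r_0+R'<m/2)\le8/K$. On the complementary event, $\Lambda\le\beta+2(V'-\beta R')_+/m$. The variance of $V'-\beta R'$ is at most $\mu$, so $\mathbb E(V'-\beta R')_+\le\xi+\sqrt\mu$.

Since $K\ge4$, both cases give

$$
\mathbb E[\Lambda\mid\mathcal B]\le\beta+\varepsilon+\xi+7/\sqrt K.
$$

Combining this with (13), $\mathbb E\xi\le2\varepsilon$ and (11) proves $\mathrm{FDR}_T\le\alpha$.

**Step 6: Regret.** Work under $\mathbb P$, and extend $(p_t)$ to a two-sided i.i.d. sequence. Induction on $t$ shows that

$$
tx_t\ge y_t:=\inf_{r\le t}\prod_{k=r}^{t-1}(1+\theta X_k),
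$$

where the empty product is one. The logarithms of the factors have positive mean, so $0<y_t\le1$ almost surely. The sequence $(y_tI_t)$ is stationary and ergodic, with positive mean. The ergodic theorem and Kronecker's lemma give $\sum_{t\ge1}y_tI_t/t=\infty$. Hence $\sum_t\eta_tI_t=\infty$ almost surely.

Condition on the labels and on $\mathcal B$. Step 4 and the second Borel–Cantelli lemma give $R_T^{\rm p}\to\infty$ almost surely.

Along the open rounds, $\beta R^{\rm o}-U$ follows a random walk with positive drift, so it is almost surely bounded below. Eventually, therefore, every round that is not a probe is open. The expected number of probes up to $T$ is at most $\mathbb Et_0+\sum_{t\le T}\varepsilon/(2t)=O(\log T)$. By bounded convergence,

$$
\mathcal E_T\le\Delta\,\mathbb E\,\#\{t\le T:\lambda_t\ne\lambda^*\}=o(T).\qquad∎
$$
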